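# THE PRICE OF SUFFICIENT REASONS FOR GNNS: DEPTH VERSUS EXPLANATION SIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sufficient reason for a prediction of a graph neural network (GNN) is a set of edges and non-edges of the input that forces this prediction on all graphs of the same size. We determine, up to logarithmic factors, how much message passing adds to the size of such certificates on dense random graphs. For $n$ vertices and depth $L$, the price is
$$\max\{n^2/L^4,\ n^{3/2}\}$$
facts. Whatever its width, weights and aggregation, a GNN has at most one class in which typical graphs have substantially shorter reasons. Conversely, once $L$ exceeds a constant, every graph classifier agrees on almost all graphs with a depth-$L$ GNN whose reasons are longer by only about this amount. For example, two communities can be told from none with reasons of size $O(n\log n)$, while a GNN of constant depth needs $n^{2-o(1)}$ facts and no GNN gets below $n^{3/2-o(1)}$. Thus depth keeps improving explanations up to about $n^{1/8}$ layers, although three layers already identify almost all graphs. At constant depth, the nearly quadratic bound holds for all graphs whose degrees are bounded away from the extremes.

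## 1 INTRODUCTION

Predictions of Graph Neural Networks (GNNs) are usually explained by subgraphs that are scored through perturbations (Ying et al., 2019). Anonymous (2026) asks for a certificate instead: a set of present and absent edges such that *every* completion on the same vertices receives the same prediction. That work relates these *sufficient reasons* to the counting logic $C_2$, approximates them on graphs with ten vertices, and leaves larger graphs open. Before searching a large graph for a short reason, one would like to know whether there is one, and whether this depends on the task or on the architecture.

The architecture might seem irrelevant. Three rounds of color refinement identify almost every graph (Babai et al., 1980), so a three-layer GNN can imitate any classifier on almost all inputs. However, a certificate speaks about all its completions, and these need not look random even when the input does.

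Consider deciding whether a graph is uniformly random or has two equal communities, with edge probability $3/4$ inside and $1/4$ across. A suitable classifier certifies either answer by listing the neighbors and non-neighbors of $O(\log n)$ vertices. No GNN can do this. Both lists can be completed so that each listed vertex is hidden in a crowd of vertices that receive the same messages, and so that the two completed graphs look identical to the network. We determine how long such crowds can last. A crowd of size $q$ survives about $q^{1/4}$ layers, and crowds of size about $\sqrt n$ can survive forever.

We make four contributions. (1) We prove that GNNs of depth $L$ need reasons of size about $\max\{n^2/L^4,n^{3/2}\}$ in all classes but one (Sections 3 and 4). (2) For constant depth, we prove a nearly quadratic bound without any distributional assumption (Section 4). (3) We give a matching upper bound that applies to every classification task (Section 5). (4) We deduce the optimal explanation size for community detection and for a motif detection task (Section 6).

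## 2 Preliminaries

Graphs are simple and undirected, with $n$ vertices and no node features. The set $\mathsf{Lit}(G)$ contains, for each unordered pair of distinct vertices, the literal $E(x,y)$ or $\neg E(x,y)$ that holds in $G$. A *completion* of $S\subseteq\mathsf{Lit}(G)$ is a graph $H$ on the same vertices with $S\subseteq\mathsf{Lit}(H)$. A pair is *specified* if $S$ has a literal about it. The *$S$-degree* of a vertex is the number of specified pairs containing it. We write $\mathsf{Lit}_U(G)$ for the literals whose pair meets the vertex set $U$, and $d(x,Y)$ for the number of neighbors of $x$ in $Y$.

A *classifier* is an isomorphism-invariant function on graphs of size $n$. Logarithms are natural, $n$ is sufficiently large, and *whp* means with probability tending to one.

### 2.1 Graph Neural Networks

Color refinement starts from a constant coloring $\chi^0$ and sets
$$\chi^{t+1}(x)=\big(\chi^t(x),\{\!\{\chi^t(y): y\text{ adjacent to }x\}\!\}\big).$$
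We write $G\equiv_L H$ if the two graphs have the same multiset of $\chi^L$-colors. This holds for all $L$ iff they satisfy the same $C_2$ sentences (Cai et al., 1992). A graph is *identified at depth $L$* if it is $\equiv_L$-equivalent only to its isomorphic copies. A *depth-$L$ GNN* has $L$ message-passing layers of unrestricted width, followed by a permutation-invariant readout.

**Theorem 2.1** (Xu et al., 2019; Morris et al., 2019). *A classifier on graphs of size $n$ is computed by a depth-$L$ GNN iff it is constant on $\equiv_L$-classes.*

Global readouts inside the layers are covered too, since $G\equiv_LH$ implies equal color multisets in all earlier rounds.

### 2.2 Random Graphs

For a constant $0<\alpha\le1/2$, a distribution is *$\alpha$-smooth* if edges appear independently with probabilities in $[\alpha,1-\alpha]$. A *block model* is given by a fixed symmetric matrix $P\in(0,1)^{b\times b}$. Its vertices form $b$ blocks whose sizes differ by at most one, and edges between blocks $i$ and $j$ appear independently with probability $P_{ij}$. It is *balanced with density $p$* if every row of $P$ has average $p$. The uniform distribution and the two-community model above are balanced with density $1/2$.

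## 3 The Size of Sufficient Reasons

**Definition 3.1** (Anonymous, 2026). A set $S\subseteq\mathsf{Lit}(G)$ is a *sufficient reason* for $f(G)$ if $f(H)=f(G)$ for all completions $H$ of $S$.

Put $\sigma(n,L)=\max\{n^2/L^4,\,n^{3/2}\}$.

**Theorem 3.2.** *Let $\mathcal D_0,\mathcal D_1$ be balanced block models with the same density, possibly equal. There are sets of graphs $\mathcal T_i$ with $\mathcal D_i(\mathcal T_i)\to1$ such that the following holds for every $L\ge1$ and every depth-$L$ GNN $f$. If $G_i\in\mathcal T_i$, $f(G_0)\ne f(G_1)$, and $S_i$ is a sufficient reason for $f(G_i)$, then*
$$\max\{|S_0|,|S_1|\}>\sigma(n,L)/\log^4n.$$

The sets $\mathcal T_i$ do not depend on $f$. One class must be exempt, since a single literal certifies that a graph has an edge. The next theorem shows that the bound is tight up to logarithmic factors.

**Theorem 3.3.** *For every $\alpha$ there are constants $C,L_0$ such that, for every classifier $g$ and every $L\ge L_0$, some depth-$L$ GNN $f$ has the following property. If $G$ is drawn from an $\alpha$-smooth distribution, then whp $f(G)=g(G)$, and every sufficient reason for $g(G)$ becomes one for $f(G)$ after adding at most*
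$$C\big(n^2/L^4+n^{3/2}\log n\big)$$
*literals.*

For shallow networks, the lower bound needs neither randomness nor equal densities.

**Theorem 3.4.** *For every $\alpha$ there are constants $c>0$ and $\lambda>1$ with the following property. Let $f$ be a depth-$L$ GNN with $\lambda^L\le\sqrt n$. Let $G_0,G_1$ have all degrees in $[\alpha n,(1-\alpha)n]$, and let $f(G_0)\ne f(G_1)$. Then any sufficient reasons $S_0,S_1$ for the two predictions satisfy*
$$\max\{|S_0|,|S_1|\}>c\,n^2/(\lambda^L\log^2n).$$

Some condition on the degrees is necessary: both the presence and the absence of an isolated vertex have reasons with at most $n$ literals.

## 4 What Can a Short Reason Distinguish?

Reasons for different predictions cannot have $\equiv_L$-equivalent completions. Hence both lower bounds follow from the next theorem, whose proof appears in the Appendix.

**Theorem 4.1.** *Let $S_i\subseteq\mathsf{Lit}(G_i)$ and $|S_i|\le\tau$ for $i=0,1$. Then $S_0,S_1$ have completions $H_0\equiv_LH_1$ in each of the following cases, where $c>0$ and $\lambda>1$ depend only on the constant $p\in(0,1)$ or $\alpha$.*

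*(a) All degrees are within $cn/L^2$ of $pn$, $L\le n^{1/8}$, and $\tau=cn^2/(L^4\log^2n)$.*

*(b) All degrees lie in $[\alpha n,(1-\alpha)n]$, $\lambda^L\le\sqrt n$, and $\tau=cn^2/(\lambda^L\log^2n)$.*

*(c) Each $G_i$ lies in a fixed set of probability $1-o(1)$ under a balanced block model with density $p$, $L$ is arbitrary, and $\tau=n^{3/2}/\log^4n$.*

*In cases (a) and (c), if $p\le1/2$, the completions are also $\equiv_L$-equivalent to a 4-colorable graph.*

Degrees in a balanced block model are whp $pn\pm O(\sqrt{n\log n})$. Thus Theorem 3.2 follows from (a) for $L\le n^{1/8}$ and from (c) for larger $L$. Theorem 3.4 follows from (b).

The proof places each vertex of large $S$-degree in a crowd of other vertices that copy its neighbor counts. The obstacle is that edges are symmetric, so two crowds generally demand different numbers of edges between them. In case (a), each crowd gives up an equal share of its members in every round, and these members absorb the disagreement. Case (b) absorbs larger disagreements by shrinking the crowds geometrically. In case (c), a Fourier argument selects crowds that do not disagree at all.

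## 5 Finding Short Reasons

The upper bound shows that crowds must shrink at this rate. Let $C^t(u)$ be the $\chi^t$-class of a vertex $u$.

**Lemma 5.1.** *In any graph, let $A=C^{t+1}(u)$ and $B=C^{t+2}(w)$. Then*
$$\left|\frac{d(u,B)}{|B|}-\frac{d(w,A)}{|A|}\right|\le\frac{|A\setminus C^{t+3}(u)|}{|A|}\cdot\frac{|C^t(w)\setminus B|}{|B|}.$$

For vertices with random neighborhoods and classes of size $q$, the left side is typically of order $q^{-1/2}$. So most classes lose a fraction of order $q^{-1/4}$ of their members every three rounds. This remains true when an adversary chooses the rest of the graph after seeing the neighborhoods.

**Theorem 5.2.** *For every $\alpha$ there is $C$ with the following property. Let $U$ be a fixed set of $k$ vertices, where $C\sqrt n\log n\le k\le n/2$, and draw $G$ from an $\alpha$-smooth distribution. Then whp every completion of $\mathsf{Lit}_U(G)$ is identified at depth $\lceil C(n/k)^{1/4}\rceil$.*

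Both proofs appear in the Appendix. To deduce Theorem 3.3, let $f(H)=g(H)$ if $H$ is identified at depth $L$, and let $f(H)=0$ otherwise. By Theorem 2.1, $f$ is a depth-$L$ GNN. Take any set $U$ of $\lceil C'(n/L^4+\sqrt n\log n)\rceil$ vertices, with $C'$ and then $L_0$ large. Whp, $f$ and $g$ agree on all completions of $\mathsf{Lit}_U(G)$. Adding these at most $n|U|$ literals to a reason for $g(G)$ therefore gives a reason for $f(G)$.

## 6 Two Benchmark Tasks

We first return to the introductory example. Let $\mathcal D_0$ be uniform and let $\mathcal D_1$ be the two-community model. A classifier *solves the task with reasons of size $\tau$* if, under each $\mathcal D_i$, with probability at least $2/3$ it outputs $i$ and has a sufficient reason with at most $\tau$ literals.

**Corollary 6.1.** *Some classifier solves community detection with reasons of size $O(n\log n)$. For $L\ge L_0$, the least size achievable by a depth-$L$ GNN lies between $\sigma(n,L)/\log^4n$ and $O(\sigma(n,L)\log n)$.*

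In motif detection, the intended explanation is the motif itself. For a network without false positives, the exempt class of Theorem 3.2 does not help.

**Corollary 6.2.** *For almost every graph $G$, the following holds for all depth-$L$ GNNs $f$ that output $0$ on every $K_5$-free graph. If $f(G)=1$, every sufficient reason for $f(G)$ has more than $\sigma(n,L)/\log^4n$ literals. For $L\ge L_0$, some such GNN outputs $1$ on almost every graph, with reasons of size $O(\sigma(n,L)\log n)$.*

Without the restriction to GNNs, ten literals suffice.

## 7 Related Work

Sufficient reasons come from formal explainability (Shih et al., 2018; Ignatiev et al., 2019). We use the graph version of Anonymous (2026), whose six-vertex example shows that ground literals and $C_2$ sentences can certify different things. That work also defines the $C_2$-abstraction of a reason, a sentence true in all its completions. By Theorem 4.1(c), on almost every graph the abstraction of any reason with at most $n^{3/2}/\log^4n$ literals has a 4-colorable model. Azzolin et al. (2025) show that perfectly faithful explanations are uninformative for injective architectures, whereas we bound the reasons for arbitrary discrete decisions. Sandrock et al. (2026) determine the computational complexity of checking and finding reasons whose completions are subgraphs of the input.

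Babai et al. (1980) and Anastos et al. (2024) show that color refinement identifies random and randomly perturbed graphs. In the latter model the adversary moves before the randomness, while in Theorem 5.2 it moves afterwards. The depth lower bounds of Loukas (2020) concern worst-case computation with limited width. Ours hold at every width.

Proving that two certificates cannot both be small by combining them in one graph is the packing method (Sauer & Spencer, 1978; Bollobás & Eldridge, 1978). Theorem 4.1 can be read as a packing theorem in which isomorphism is relaxed to $\equiv_L$. Hladký & Hng (2023) construct exactly $C_2$-equivalent graphs by adjusting degrees between parts, without having to preserve prescribed neighborhoods. Nested classes that delay distinguishability also appear in the cluster trees of Kuhn et al. (2016). Our exact halving lemma follows the Fourier method of Kuperberg et al. (2017) and Hoberg & Rothvoss (2019). We use log-concavity to make it work with nearly as many equations as variables.

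## 8 Conclusion

The limits of message passing disappear on random graphs when one measures accuracy, but they return when one asks for certificates. Their cost is about $n^2/L^4$ literals until it levels off at $n^{3/2}$. No choice of width, training procedure or explainer avoids it. Our results concern exact sufficiency on dense graphs without node features, and the networks in the upper bound may be large. Sparse graphs, higher-order GNNs and probabilistic sufficiency are not covered.

## REFERENCES

M. Anastos, M. Kwan, and B. Moore. Smoothed analysis for graph isomorphism. arXiv:2410.06095, 2024.

Anonymous. Sufficient reasons for explaining GNNs. Under review at ICLR 2027, 2026.

S. Azzolin, A. Longa, S. Teso, and A. Passerini. Reconsidering faithfulness in regular, self-explainable and domain invariant GNNs. In *ICLR*, 2025.

L. Babai, P. Erdős, and S. Selkow. Random graph isomorphism. *SIAM J. Comput.*, 9, 1980.

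B. Bollobás and S. Eldridge. Packings of graphs and applications to computational complexity. *J. Combin. Theory B*, 25, 1978.

J. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12, 1992.

J. Hladký and E. K. Hng. Approximating fractionally isomorphic graphons. *European J. Combin.*, 2023.

R. Hoberg and T. Rothvoss. A Fourier-analytic approach for the discrepancy of random set systems. In *SODA*, 2019.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58, 1963.

A. Ignatiev, N. Narodytska, and J. Marques-Silva. Abduction-based explanations for machine learning models. In *AAAI*, 2019.

F. Kuhn, T. Moscibroda, and R. Wattenhofer. Local computation: Lower and upper bounds. *J. ACM*, 63, 2016.

G. Kuperberg, S. Lovett, and R. Peled. Probabilistic existence of regular combinatorial structures. *Geom. Funct. Anal.*, 27, 2017.

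M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

A. Loukas. What graph neural networks cannot learn: Depth vs width. In *ICLR*, 2020.

C. Morris, M. Ritzert, M. Fey, W. Hamilton, J. Lenssen, G. Rattan, and M. Grohe. Weisfeiler and Leman go neural: Higher-order graph neural networks. In *AAAI*, 2019.

C. Sandrock, T. Gärtner, and S. Malhotra. On the computational complexity of explaining graph neural networks. arXiv:2612.18457, 2026.

N. Sauer and J. Spencer. Edge disjoint placement of graphs. *J. Combin. Theory B*, 25, 1978.

A. Shih, A. Choi, and A. Darwiche. A symbolic approach to explaining Bayesian network classifiers. In *IJCAI*, 2018.

W. T. Tutte. The factors of graphs. *Canad. J. Math.*, 4, 1952.

K. Xu, W. Hu, J. Leskovec, and S. Jegelka. How powerful are graph neural networks? In *ICLR*, 2019.

Z. Ying, D. Bourgeois, J. You, M. Zitnik, and J. Leskovec. GNNExplainer: Generating explanations for graph neural networks. In *NeurIPS*, 2019.

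## A Theoretical Results and Proofs

We use the inequality of Hoeffding (1963), which also holds for sampling without replacement, and two further standard facts.

**(F1)** A sum of $N\ge1$ independent Bernoulli variables with parameters in $[\alpha,1-\alpha]$ takes each value with probability at most $\min\{1-\alpha,\,O_\alpha(N^{-1/2})\}$.

**(F2)** Let $\theta$ have a symmetric density $e^{-\psi}$ on a convex body, with $\nabla^2\psi\succeq\kappa I$. Then $\mathbb E\langle\theta,w\rangle^2\le|w|^2/\kappa$ and $\Pr(\langle\theta,w\rangle>t)\le\exp(-\kappa t^2/(2|w|^2))$ for $t>0$ (see Ledoux, 2001).

### A.1 From Degree Tables to Completions

Fix $\alpha$, taking $\alpha=\min\{p,1-p\}$ in cases (a) and (c), and put $\gamma=\alpha/24$. A *$\rho$-factor* is a spanning subgraph in which each vertex $x$ has degree $\rho(x)$. We write $\rho(X)=\sum_{x\in X}\rho(x)$.

**Lemma A.1.** *Let $\eta\in[\alpha/2,1-\alpha/2]$, let $\rho$ be integer-valued, and let the sets below be large in terms of $\alpha$. A graph $F$ has a $\rho$-factor in both of the following cases.*

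*(i) $F$ is bipartite with sides $A,B$ and $\rho(A)=\rho(B)$. Each vertex $v$ misses at most a $\gamma$ fraction of the other side, and $\rho(v)$ is an $\eta\pm\gamma$ fraction of that side.*

*(ii) $F$ has $N$ vertices and minimum degree at least $(1-\gamma)N$. All $\rho(v)$ lie in $(\eta\pm\gamma)N$, and their sum is even.*

*Proof.* (i) By max-flow min-cut, it suffices to show $e(X,Y)\ge\rho(X)-\rho(B\setminus Y)$ for all $X\subseteq A$ and $Y\subseteq B$. The right side equals $\rho(Y)-\rho(A\setminus X)$, so we may assume $x=|X|/|A|\le y=|Y|/|B|$. After division by $|A||B|$, the left side is at least $xy-\gamma x$ and the right side is at most $(\eta+\gamma)x-(\eta-\gamma)(1-y)$. If $1-y\ge2x$, the latter is non-positive. Otherwise $y>1/3$, and the latter is at most $\eta xy+3\gamma x$. This suffices because $(1-\eta)y\ge4\gamma$.

(ii) For disjoint $X,Y$, put $\Phi=\rho(X)+\sum_{v\in Y}(\deg_{F-X}v-\rho(v))$. Let $\omega$ count the components $K$ of $F-X-Y$ with $\rho(K)+e(K,Y)$ odd. By Tutte (1952), a factor exists iff $\Phi-\omega\ge0$ always holds, and $\Phi-\omega$ has the parity of $\sum_v\rho(v)$.

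Put $x=|X|/N$ and $y=|Y|/N$. Since $x+y\le1$, Cauchy–Schwarz gives $xy\le\eta^2x+(1-\eta)^2y$. Hence
$$\Phi/N^2\ge\eta x+(1-\eta)y-xy-2\gamma(x+y)\ge\alpha(x+y)/6,$$
so $\Phi\ge|X|+|Y|$. If $F-X-Y$ is disconnected, it has at most $2\gamma N$ vertices. Thus $\omega\le\max\{1,|X|+|Y|\}$. It follows that $\Phi-\omega\ge-1$, and parity finishes the proof. □

**Pinned vertices.** Let $s$ be a multiple of 6 in $[C\log n,2C\log n]$. We choose $C$ large in terms of $\alpha$, and then $c$ small. Put $k=\lceil5s\tau/n\rceil$.

At least $n/2$ vertices of $G_i$ have $S_i$-degree at most $4\tau/n$. Among them, greedily choose a set $Z_i$ of $n\bmod s$ vertices containing no specified pair. This is possible since $s(4\tau/n+1)=o(n)$. Next choose a set $U_i$ of $k$ *pinned* vertices outside $Z_i$ that contains

- all vertices of $S_i$-degree above $\gamma n/20$, and
- all vertices forming a specified pair with a vertex of $Z_i$.

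There are at most $40\tau/(\gamma n)+4s\tau/n\le k$ such vertices. We regard the two graphs as disjoint and put $U=U_0\cup U_1$.

**Layouts.** A *layout* partitions the vertices outside $Z_i$, in both graphs, into *cells* with common names and sizes. The sizes are multiples of $s$ and are totally ordered by divisibility. Each $a\in U$ has its own *home cell* $X_a$, which has maximum size and contains $a$ in the graph of $a$. We require:

**(★)** Each unpinned vertex forms specified pairs with at most $\gamma|Y|/10$ vertices of each cell $Y$.

For $a\in U$, the number $d(a,Y)$ is always computed in the graph of $a$.

**Tables.** A *table* consists of integers $m(X,Y)$, one for each ordered pair of cells, such that
$$|X|\,m(X,Y)=|Y|\,m(Y,X),\qquad \alpha/2\le m(X,Y)/|Y|\le1-\alpha/2.$$
We extend $m$ additively in its second argument. The table *fits to depth $L$* if there are partitions $\mathcal P_0,\dots,\mathcal P_L$ of the set of cells, each refining the previous one and the last consisting of single cells, such that:

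- **(T1)** For $t<L$ and $Y\in\mathcal P_t$, the number $m(X,Y)$ depends only on $Y$ and the $\mathcal P_{t+1}$-class of $X$.
- **(T2)** $m(X_a,Y)=d(a,Y)$ for all $a\in U$ and $Y\in\mathcal P_{L-1}$.
- **(T3)** The home cells lie in distinct classes of $\mathcal P_0$.

**Lemma A.2.** *If a table fits to depth $L$, then $S_0,S_1$ have completions $H_0\equiv_LH_1$. If also $m(X,Y)\le2|Y|/3$ for all cells, they are $\equiv_L$-equivalent to a 4-colorable graph.*

*Proof.* In graph $i$, give each vertex $x$ of a cell $X$ the target $m(X,Y)$ for its number of neighbors in the cell $Y$. For each $a\in U_i$, we modify the targets in $X_a$ as follows.

Give $a$ the targets $d(a,Y)$. By (T2), the errors $d(a,Y)-m(X_a,Y)$ sum to zero over each class of $\mathcal P_{L-1}$. Within such a class, deal the positive units of error, cell by cell, cyclically to the other vertices of $X_a$. Deal the negative units in the same way, starting from the same vertex. Each vertex subtracts the units it receives from its targets. This changes each of its targets by at most 2, because $|Y|\le|X_a|$. The sum of the targets of any vertex over a class of $\mathcal P_{L-1}$ is unchanged. So is the total target of $X_a$ towards any cell.

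Outside $Z_i$, copy from $G_i$ all pairs that are specified or meet $U_i$. The pinned vertices now meet their targets. By (★), the remaining target of any other vertex of $X$ towards $Y$ is $m(X,Y)\pm(\gamma|Y|/10+3)$. For $X\ne Y$ the remaining totals on the two sides agree. For $X=Y$ the remaining total is even, because $|X|$ is even. Lemma A.1, applied to the unspecified pairs of unpinned vertices with $\eta=m(X,Y)/|Y|$, meets all targets.

Enumerate $Z_0$ and $Z_1$. In both graphs, join the $j$-th vertex of $Z_i$ to the whole $\mathcal P_0$-class of $X_a$ exactly when $a$ is adjacent to the $j$-th such vertex in its own original graph. Add no other edges at $Z_i$. By (T3) and the choice of $U_i$, we obtain a completion $H_i$ of $S_i$.

Extend each $\mathcal P_t$ by the vertices of $Z_i$ as singletons. For $t<L$, the number of neighbors of a vertex in a class of $\mathcal P_t$ depends only on its $\mathcal P_{t+1}$-class, in the same way in both graphs. By induction, $\chi^t$ is the same function of the $\mathcal P_t$-class in both graphs. Hence $H_0\equiv_LH_1$.

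The same argument applies to any graph that realizes the table exactly and has the same edges at $Z_i$. To build one, identify each cell $X$ with $\mathbb Z_{|X|}$. For distinct cells with $|Y|$ dividing $|X|$, choose a set $D\subseteq\mathbb Z_{|Y|}$ of $m(X,Y)$ non-multiples of 3, and join $x$ to $y$ iff $x-y\bmod|Y|$ lies in $D$.

Inside a cell $X$, use a Cayley graph whose connection set consists of $\lfloor m(X,X)/2\rfloor$ pairs $\pm v$ of non-multiples of 3. If $m(X,X)$ is odd, it is below $2|X|/3$. We can then avoid the pair $\pm1$ and add the matching $\{2j,2j+1\}$. Residues modulo 3, with a fourth color for $Z_i$, color this graph properly. □

**Random filling.** Suppose cells are filled uniformly at random from a pool of $n-o(n)$ vertices. Consider a fixed vertex set of density $\eta$ in the pool. A given collection of $N$ places receives $\eta N\pm2\sqrt{N\log n}$ of its members, except with probability $2n^{-8}$. We may therefore assume this estimate for all neighborhoods, all sets of specified partners, and $O(n)$ given collections of places at once. For large $C$, it implies (★) for the cells filled in this way.

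### A.2 Proof of Theorem 4.1(a)

Put $h=sL^3$. Give each $a\in U$ a *tower* of cells $(a,0),\dots,(a,L)$ of size $h$, with $X_a=(a,L)$. The towers occupy $2k(L+1)h\le n/2$ places when $c$ is small. The other cells have size $s$ and are called *plain*. Let $T_a^j$ be the union of $(a,j),\dots,(a,L)$. The classes of $\mathcal P_t$ are the plain cells, the cells $(a,j)$ with $j<t$, and the tails $T_a^t$. This gives (T3).

Put the pinned vertices in their home cells and fill all other places at random. Since $k+s=o(n/L^2)$, every neighborhood has density $p\pm2c/L^2$ in the pool. Let $d_*=\lfloor ph\rfloor$ and
$$A_{aa'}(j)=d(a,T^j_{a'})-(L+1-j)\,d_*.$$
For $C$ large and $c$ small,
$$|A_{aa'}(j)|\le\frac{2c(L+1)h}{L^2}+2\sqrt{(L+1)h\log n}+L+2\le\frac{\alpha h}{100L}.$$

For $a,a'\in U$, possibly equal, and $0\le i,j\le L+1$, define
$$M_{ij}=\begin{cases}(L+1-i)\,A_{aa'}(j)&\text{if }j<i,\\0&\text{if }j=i,\\(L+1-j)\,A_{a'a}(i)&\text{if }j>i.\end{cases}$$
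For $i,j\le L$, set
$$m\big((a,i),(a',j)\big)=d_*+M_{ij}-M_{i+1,j}-M_{i,j+1}+M_{i+1,j+1}.$$
These entries are symmetric and lie within $\alpha h/25$ of $d_*$. For plain cells $Y,Y'$, set
$$m((a,i),Y)=d(a,Y),\qquad m(Y,(a,i))=L^3d(a,Y),\qquad m(Y,Y')=\lfloor ps\rfloor.$$
All ratios $m(X,Y)/|Y|$ lie within $\alpha/10$ of $p$, so $m$ is a table.

Since $M_{i,L+1}=0$ for all $i$, summing over a tail telescopes. For $j<i$ it gives
$$m\big((a,i),T^j_{a'}\big)=(L+1-j)\,d_*+M_{ij}-M_{i+1,j}=d(a,T^j_{a'}).$$
Every non-plain class of $\mathcal P_t$ is a tail with index at most $t$ or a difference of two such tails. Hence $m(X,Y)=d(a,Y)$ for all cells $X\subseteq T_a^{t+1}$ and all $Y\in\mathcal P_t$. The other classes of $\mathcal P_{t+1}$ are single cells, so (T1) holds. The case $t=L-1$ is (T2). Lemma A.2 completes the proof, including the claim for $p\le1/2$. □

### A.3 Proof of Theorem 4.1(b)

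Let $\lambda=\lceil22/\alpha\rceil$. All cells now have size $s$. The tower of $a$ consists of the cells $(a,x)$ with $x\in\mathbb Z_\lambda^L$, and $X_a=(a,0^L)$. The towers occupy $2k\lambda^Ls\le n/2$ places, and the other cells are plain. The classes of $\mathcal P_t$ are the plain cells and the sets $(a,\pi)$ of cells whose word has a given prefix $\pi$ of length $t$. This gives (T3).

Fill the cells at random and put $\delta_a=s\deg(a)/n$. For large $C$, we have $s\ge3\lambda^2L$ and $|d(a,Y)-\delta_a|\le s/\lambda$ for every cell $Y$.

Start with $m(X,Y)=m(Y,X)=d(a,Y)$ when $X$ is in the tower of $a$ and $Y$ is plain, and with $m=s/2$ elsewhere. This satisfies (T1). We perform steps $t=0,\dots,L-1$, so that after step $t$ we have $m(X_a,Y)=d(a,Y)$ for all $a\in U$ and $Y\in\mathcal P_t$.

*Step $t$.* For each $a$ and each class $Y=(a',\pi)\in\mathcal P_t$, let $e(Y)=d(a,Y)-m(X_a,Y)$. A *move* has parameters $i,j\in\mathbb Z_\lambda\setminus\{0\}$ and $w\in\mathbb Z_\lambda^{L-t-1}$. It is the matrix with entries
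$$+1\text{ at }\big((a,0^t0z),\,(a',\pi j(z+w))\big),\qquad-1\text{ at }\big((a,0^tiz),\,(a',\pi j(z+w))\big)$$
for all $z\in\mathbb Z_\lambda^{L-t-1}$, and zeros elsewhere. We add $|e(Y)|$ moves and their transposes, with the sign of $e(Y)$.

To choose the parameters, fix a cyclic list of all triples $(i,j,w)$. For $t\ge1$, group the classes $Y$ by their parent in $\mathcal P_{t-1}$; the errors in a group sum to zero. For $t=0$, each class is its own group. Within a group, the positive moves take consecutive triples from the start of the list, class by class. The negative moves do the same.

Since $i,j\ne0$, the row of $X_a$ is changed only by the untransposed moves of $a$. These correct its errors exactly. After the last step we obtain (T2).

*Condition (T1) is preserved.* Consider the sum of a row over a class of $\mathcal P_r$.

- For $r>t$, this sum depends only on the $\mathcal P_r$-class of the row, both for a move and for its transpose.
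- For $r\le t$, it vanishes for a transpose.
- For $r=t$, its value for a move depends only on the $\mathcal P_{t+1}$-class of the row.
- For $r<t$, the moves of a group cancel, because the positive and negative moves use the same triples.

*The entries stay in range.* Put $\bar e=e(Y)/\lambda^{L-t}$. The moves for $Y$ use all triples equally often, up to one. So in the sum of these moves, each position with row prefix $(a,0^t0)$ and column prefix $(a',\pi j)$, $j\neq0$, has value $\bar e\lambda/(\lambda-1)\pm\lambda$. For row prefix $(a,0^ti)$, $i\ne0$, the absolute value is at most $|\bar e|\lambda/(\lambda-1)^2+1$. Call the latter a *compensation*.

We claim that each entry of row $X_a$ in a tower column always equals $s/2$ or lies within $4s/\lambda$ of $\delta_a$. By induction, $|\bar e|\le s$. Before step $t$, the entries of this row over $Y$ differ from each other by at most $2\lambda t$. An entry changed in step $t$ therefore ends within
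$$s/\lambda+2\lambda t+s/(\lambda-1)+\lambda\le4s/\lambda$$
of $\delta_a$. This proves the claim, and shows that each compensation is at most $3s/\lambda$ in absolute value.

Let $N_a$ be the signed sum of all moves of $a$, and let $\ell(X)$ be the number of leading zeros in the word of $X$. For $X,X'$ in the towers of $a,a'$,
$$m(X,X')=s/2+N_a(X,X')+N_{a'}(X',X).$$
Assume $\ell(X)\ge\ell(X')$. In each step $t<\ell(X)$, the entry $N_a(X,X')$ changes like $N_a(X_a,X')$, up to $2\lambda$. Afterwards it receives at most one compensation. The entry $N_{a'}(X',X)$ changes only when $\ell(X)\le t\le\ell(X')$, so it consists of at most one compensation. Thus $m(X,X')$ lies within $11s/\lambda\le\alpha s/2$ of $s/2$ or of $\delta_a$. Hence $m$ is a table, and Lemma A.2 applies. □

### A.4 Proof of Theorem 4.1(c)

Here $k=\Theta(\sqrt n/\log^3n)$. Write $\|y\|$ for the distance from $y$ to the nearest integer, $|\theta|$ for the Euclidean norm, and $Q=[-1/2,1/2]^{k+1}$.

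**Lemma A.3** (exact halving). *Fix $\beta,C_0>0$, and let $N\le n$ satisfy $k\log^2n=o(N)$. Let $a_1,\dots,a_N\in\{0,1\}^k$, $\mu\in[0,1]^k$ and $v_x=(1,a_x-\mu)$. Assume:*

*(H1) For each $\theta\in Q$, at least $\beta N$ indices satisfy $\|\langle\theta,v_x\rangle\|\ge\beta\min\{|\theta|,1\}$.*

*(H2) $|\sum_{x\in J}\pm v_x|^2\le C_0|J|\,k\log n$ for all $|J|\le k$ and all signs.*

*Let $t_0\in\mathbb Z$ and $t\in\mathbb Z^k$ be such that $r=(t_0,\,t-t_0\mu)-\frac12\sum_xv_x$ satisfies $|r|^2=o(N)$. Then at least an $n^{-3k}$ fraction of all sets $T\subseteq[N]$ satisfy $|T|=t_0$ and $\sum_{x\in T}a_x=t$.*

*Proof.* Put $y_x=\langle\theta,v_x\rangle$ and $F(\theta)=\prod_x\cos(\pi y_x)$. By Fourier inversion, integrating the first coordinate first, the fraction equals
$$\int_QF(\theta)\cos(2\pi\langle\theta,r\rangle)\,d\theta.$$
We split $Q$ according to the set $J(\theta)=\{x:|y_x|>1/4\}$.

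For $|J|\le k$, let $\Omega_J=\{\theta\in Q:J(\theta)\subseteq J\}$, a symmetric convex body. On it, let $F_J=\prod_{x\notin J}\cos(\pi y_x)$. Let $I_J=\int_{\Omega_J}F_J$, and let $\nu_J$ be the probability measure with density $F_J/I_J$. Applying (H1) to short vectors gives
$$\nabla^2(-\log F_J)\succeq\pi^2\sum_{x\notin J}v_xv_x^{\mathsf T}\succeq\kappa I,\qquad\kappa=\beta^3N.$$
So (F2) applies to $\nu_J$. For $x\in J$ it gives $\mathbb E_{\nu_J}y_x^2\le(k+1)/\kappa=o(1)$. Therefore
$$I_{J\setminus\{x\}}=I_J\,\mathbb E_{\nu_J}\big[\cos(\pi y_x)\mathbf 1_{|y_x|\le1/4}\big]\ge I_J/2,$$
and hence $I_J\le2^{|J|}I_\emptyset$. Also $I_\emptyset\ge n^{-2k-2}/2$, by integrating over $[0,n^{-2}]^{k+1}$.

*The region $J(\theta)=\emptyset$.* By (F2), it contributes at least $I_\emptyset(1-2\pi^2|r|^2/\kappa)=(1-o(1))I_\emptyset$.

*The region $J(\theta)=J$, where $1\le|J|\le k$.* Here $|F|\le F_J$, and $\sum_{x\in J}\pm y_x>|J|/4$ for some signs. By (F2) and (H2), its contribution has absolute value at most
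$$I_\emptyset\Big(4\exp\Big(-\frac{\kappa}{32C_0k\log n}\Big)\Big)^{|J|}\le I_\emptyset\,n^{-3|J|}.$$
The sum over all such $J$ is $o(I_\emptyset)$.

*The region $|J(\theta)|>k$.* Applying (H2) to $k$ indices of $J(\theta)$ gives $|\theta|^2\ge1/(16C_0\log n)$. By (H1) and $|\cos\pi y|\le e^{-2\|y\|^2}$, we get $|F|\le e^{-\Omega(N/\log n)}=o(I_\emptyset)$.

The integral is thus at least $I_\emptyset/2\ge n^{-3k}$. □

Now draw $G$ from a block model. Given a set $W$ of $k$ vertices, a block $B$ and $x\in B\setminus W$, let $a_x\in\{0,1\}^W$ record the neighbors of $x$ in $W$. Put $\mu_B=\mathbb Ea_x$ and $v_x=(1,a_x-\mu_B)$. Let $\Theta=Q\cap n^{-3}\mathbb Z^{k+1}$, so that $|\Theta|\le n^{4k}$.

**Lemma A.4.** *There are constants $\beta,C_0>0$ such that whp the following hold for all $W$ and $B$.*

*(R1) $d(u,B)=\mu_B(u)|B|\pm O(\sqrt{n\log n})$ for all $u\in W$.*

*(R2) The vectors $v_x$ satisfy (H2).*

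*(R3) For each $\theta\in\Theta$, the set $E_\theta=\{x\in B\setminus W:\|\langle\theta,v_x\rangle\|\ge2\beta\min\{|\theta|,1\}\}$ has at least $2\beta|B|$ elements.*

*Proof.* (R1) is Hoeffding's inequality.

For (R2), consider the centered adjacency matrix between disjoint sets $W,J$ of size at most $k$. Hoeffding's inequality and $1/4$-nets show that its operator norm exceeds $z$ with probability at most $2\cdot9^{2k}e^{-z^2/2}$. By a union bound, all these norms are $O(\sqrt{k\log n})$. The first coordinate contributes at most $|J|^2\le|J|k$ to (H2).

For (R3), write $\theta=(\theta_0,\theta')$, $y=\langle\theta,v_x\rangle$ and $\zeta=\min\{|\theta|,1\}$. If $|\theta'|\le|\theta_0|$, then $\mathbb E\|y\|\ge|\theta_0|-|\theta'|/2\ge|\theta|/3$. Otherwise, independence of the coordinates gives
$$2\pi^2\,\mathbb E\|y\|^2\ge1-|\mathbb Ee^{2\pi iy}|\ge1-e^{-\Omega(|\theta'|^2)}.$$
In both cases $\mathbb E\|y\|^2=\Omega(\zeta^2)$. Moreover, $\mathbb E\|y\|^4\le\min\{1,\mathbb Ey^4\}=O(\zeta^4)$. By the Paley–Zygmund inequality, $\Pr(x\in E_\theta)\ge4\beta$ for a small constant $\beta$. These events are independent for different $x$, so $E_\theta$ is too small with probability $e^{-\Omega(n)}$. There are only $O(n^{5k})=e^{o(n)}$ choices of $W,B,\theta$. □

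Any $Y\subseteq B\setminus W$ in which every $E_\theta$ has density at least $\beta$ satisfies (H1). Indeed, if $|\theta|\ge1/n$, rounding $\theta$ to $\Theta$ changes $|\theta|$ and every $\langle\theta,v_x\rangle$ by $o(\min\{|\theta|,1\})$. If $|\theta|\le1/n$, then $|\langle\theta,v_x\rangle|<1/2$, so the condition in (H1) is invariant under scaling in this range.

**Constructing the layout.** Let $G_0,G_1$ satisfy Lemma A.4, with $b_0$ and $b_1$ blocks. Choose a multiple $q$ of $sb_0b_1$ in $[\sqrt n,2\sqrt n]$ and a power of two $K$ in $(\sqrt n/16,\sqrt n/8]$. We construct home cells of size $q$ such that
$$d(u,X_a)=\lfloor pq\rfloor\qquad\text{for all }u,a\in U.\tag{1}$$
Work in $G_i$, with $W=U_i$ and $b=b_i$. In each block $B$ we *track* the sets $E_\theta$ and, for each unpinned vertex, its set of specified partners. These are at most $n^{5k}$ sets.

Choose at random a *core* of $2Kq/b$ vertices in $B\setminus(U_i\cup Z_i)$. By Hoeffding's inequality and (R1), we may assume two things. Every tracked set has the same density in the core as in $B$, up to $o(1)$. Each $u\in U_i$ has $2K\mu_B(u)q/b\pm O(\sqrt{n\log n})$ neighbors in the core.

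Halve the core repeatedly until it is split into $K$ parts. To halve a part $Y$ of size $N$, apply Lemma A.3 with $t_0=N/2$ and $t(u)=\lfloor d(u,Y)/2\rfloor$. Here $N=\Omega(\sqrt n)$ and $|r|^2\le k$, as the lemma requires.

All but a $2n^{-5k}$ fraction of the subsets $T\subseteq Y$ satisfy
$$|T\cap E|=|Y\cap E|/2\pm\sqrt{5Nk\log n}$$
for every tracked set $E$. Since $2n^{-5k}<n^{-3k}$, one of the sets provided by Lemma A.3 does so, and we split along it. Tracked densities then change by $O(\sqrt{k\log n/N})$ in both halves. Over all levels these changes sum to $O(\sqrt{k\log n/q})=o(1)$. Thus (H1) remains valid throughout, and (H2) holds by (R2).

Each final part has size $2q/b$ and contains $2\mu_B(u)q/b\pm O(\sqrt{\log n})$ neighbors of each $u\in U_i$. Since $K\ge2k$, we can give every $a\in U$ its own part in each block. We form $X_a$ by selecting $q/b$ vertices from each of these parts. If $a\in U_i$, we select one vertex fewer in the first block and include $a$ itself.

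The model is balanced, so $\sum_B\mu_B(u)/b=p$. We can therefore prescribe integer neighbor counts $t_B(u)=\mu_B(u)q/b\pm O(1)$ for the selections such that, together with the contribution of $a$, they give (1). For these targets $|r|^2=O(k\log n)=o(q)$. Lemma A.3 provides the selections, and as before we may keep all tracked densities up to $o(1)$. Averaging over the blocks gives (★) for $X_a$.

The home cells occupy $2kq=o(n)$ vertices. Fill plain cells of size $s$ at random with the remaining vertices outside $Z_i$. For plain $Y,Y'$, define
$$m(X_a,X_{a'})=\lfloor pq\rfloor,\quad m(X_a,Y)=d(a,Y),\quad m(Y,X_a)=\tfrac qs\,d(a,Y),\quad m(Y,Y')=\lfloor ps\rfloor.$$
All ratios $m(X,Y)/|Y|$ lie within $\alpha/10$ of $p$. By (1), this table fits to every depth, with each $\mathcal P_t$ consisting of single cells. Lemma A.2 completes the proof. □

### A.5 Proofs for Section 5

*Proof of Lemma 5.1.* Every vertex of $B$ has $d(w,A)$ neighbors in $A$. Hence $\sum_{x\in A}d(x,B)=|B|\,d(w,A)$. If $x\in C^{t+3}(u)$, then $d(x,B)=d(u,B)$. Any other $x\in A$ has as many neighbors in $C^t(w)$ as $u$ has, so $|d(x,B)-d(u,B)|\le|C^t(w)\setminus B|$. Sum over $x\in A$ and divide by $|A||B|$. □

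**Lemma A.5.** *In the setting of Theorem 5.2, put $\delta=\alpha/10$ and $\ell(q)=\lceil3q\log n/\alpha\rceil$. For a constant $0<c_1\le1$, the following hold whp.*

*(U1) Any two vertices differ in their adjacency to at least $\alpha k/2$ vertices of $U$.*

*(U2) In every completion of $\mathsf{Lit}_U(G)$, the coloring $\chi^2$ takes at least $(1-\delta)k$ values on $U$.*

*(U3) Let $q\ge2$, and let $W,W'$ be disjoint sets of $\ell(q)$ vertices. Let $A_u\ni u$ for $u\in W$ and $B_w\ni w$ for $w\in W'$ be pairwise disjoint sets with sizes in $[2,q]$. Then some $u\in W$ and $w\in W'$ satisfy*
$$\left|\frac{d(u,B_w)}{|B_w|}-\frac{d(w,A_u)}{|A_u|}\right|>\frac{c_1}{\sqrt q}.$$

*Proof.* (U1) Each third vertex separates a given pair independently with probability at least $\alpha$. Apply Hoeffding's inequality and a union bound.

(U2) Given the edges inside $U$, the degrees of its vertices are independent. By (F1), each degree takes any given value with probability $O(n^{-1/2})$. Let $m=\lfloor c'\sqrt n\rfloor$ for a small constant $c'$. While fewer than $m$ degrees have appeared, the next vertex has a new one with probability at least $1/2$. So whp $U$ contains $m$ vertices of distinct degrees.

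Now fix any $W\subseteq U$ of size $m$ and disjoint sets $B_w\ni w$ for $w\in W$. There are at most $n^{2n}$ choices. Give $u\in U\setminus W$ the signature $(d(u,B_w))_{w\in W}$. Condition on all pairs except those between $U\setminus W$ and $W$. The signatures are then independent, and each takes any given value with probability at most $(1-\alpha)^m$. The probability that $\lceil\delta k/2\rceil$ of them repeat an earlier signature is at most
$$\big(n^2e^{-\alpha m}\big)^{\delta k/2}\le n^{-3n},$$
since $k\ge C\sqrt n\log n$. So whp this happens for no choice.

In a completion, let $W\subseteq U$ consist of $m$ vertices of distinct degrees and let $B_w=C^1(w)$. The signatures are the same as in $G$, and $\chi^2$ determines them. Hence $\chi^2$ takes at least $k-m-\delta k/2\ge(1-\delta)k$ values on $U$.

(U3) Fix the sets, write $\ell=\ell(q)$, and condition on all pairs meeting $W'$. This fixes every $d(w,A_u)$. The $\ell^2$ numbers $d(u,B_w)$ are now independent, and each is a constant plus a sum of $|B_w|-1\ge1$ Bernoulli variables. Failure confines each of them to a fixed interval of length at most $2c_1\sqrt{|B_w|}$.

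An interval of length below one contains at most one integer, and a longer one contains at most $4c_1\sqrt{|B_w|}$. By (F1), for small $c_1$ each of these events has probability at most $1-\alpha$. There are at most $n^{2\ell q}$ choices of the sets with their marked vertices, and $n^{2\ell q}e^{-\alpha\ell^2}\le n^{-\ell q}$. Summing over $q$ finishes the proof. □

*Proof of Theorem 5.2.* Assume (U1)–(U3) and run color refinement on any completion. Vertices of $U$ have the same neighbors as in $G$. Put $q_*=n/(\delta k)$. At most $\delta k$ color classes have size above $q_*$. By (U2), there is thus a set $U'\subseteq U$ of at least $(1-2\delta)k$ vertices whose $\chi^2$-classes are distinct and have size at most $q_*$.

Put $c_2=\sqrt{c_1}/4$. Call $u\in U'$ *slow* at time $t\ge2$ if
$$|C^{t+3}(u)|\ge2\qquad\text{and}\qquad|C^t(u)|-|C^{t+3}(u)|\le c_2|C^t(u)|^{3/4}.$$
Suppose that $2\ell(q)$ slow vertices have $|C^t(u)|\in(q/2,q]$. Split them equally into $W$ and $W'$, and take $A_u=C^{t+1}(u)$ and $B_w=C^{t+2}(w)$. Both factors on the right side of Lemma 5.1 are then at most $4c_2q^{-1/4}$. Their product is at most $c_1/\sqrt q$, contradicting (U3). Summing over the powers of two $q\le2q_*$, we see that at any time at most $O(q_*\log n)\le\delta k$ vertices are slow.

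Consider the potential
$$\Psi_t=\sum_{u\in U'}|C^t(u)|^{1/4}\le kq_*^{1/4}.$$
No term ever increases. If $u$ is not slow and $|C^{t+3}(u)|\ge2$, concavity shows that its term drops by at least $c_2/4$ between times $t$ and $t+3$. Hence $\Psi_t-\Psi_{t+3}\ge c_2\delta k/4$ whenever more than $2\delta k$ vertices of $U'$ have non-singleton classes at time $t+3$.

After $O(q_*^{1/4})$ rounds, all but at most $4\delta k<\alpha k/2$ vertices of $U$ therefore have unique colors. By (U1), any two vertices differ in their adjacency to one of these. So all colors are distinct in the next round. One round later, each color lists the distinct colors of its neighbors, and the multiset of colors determines the graph up to isomorphism. □

### A.6 Proofs for Section 6

*Proof of Corollary 6.1.* Let $k=\lceil C\log n\rceil$ with $C$ large. Let $g(G)=1$ iff some set $W$ of $k$ vertices satisfies $|d(x,W)-k/2|\ge k/8$ for all $x\notin W$.

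Under $\mathcal D_1$, a fixed set $W$ inside one community has this property whp. Then $\mathsf{Lit}_W(G)$ is a sufficient reason for $g(G)=1$.

Under $\mathcal D_0$, fix a set $W'$ of $2k$ vertices. For a given $W$, all vertices of $W'\setminus W$ satisfy the inequality with probability at most $(2e^{-k/32})^k\le n^{-2k}$. So whp every $W$ is refuted by a vertex of $W'$, and $\mathsf{Lit}_{W'}(G)$ is a sufficient reason for $g(G)=0$.

Theorem 3.3, applied to $g$, gives the upper bound for GNNs. Conversely, a GNN solving the task with reasons of size $\tau$ has such reasons for some $G_0\in\mathcal T_0$ and $G_1\in\mathcal T_1$ with different predictions. Theorem 3.2 gives the lower bound. □

*Proof of Corollary 6.2.* Suppose $S$ is a sufficient reason for $f(G)$ with at most $\sigma(n,L)/\log^4n$ literals. Apply Theorem 4.1(a) or (c) with $p=1/2$ to two copies of $(G,S)$. Some completion of $S$ is $\equiv_L$-equivalent to a 4-colorable graph, which is $K_5$-free. Hence $f(G)=0$.

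For the upper bound, let $g$ indicate the presence of $K_5$, and take the GNN constructed in Section 5. It outputs $1$ only where $g$ does. Almost every graph contains a $K_5$, whose ten edges are a sufficient reason for $g$, so Theorem 3.3 applies. □
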